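# Separation and Convergence with Kernel Stein Discrepancies via Band-Limited Mollification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Stein discrepancies (KSDs) compare a probability measure with a target $\mathrm P$ known only through its score. Barp, Simon-Gabriel, Girolami, and Mackey proved that, for scores of root-exponential growth, KSDs with translation-invariant base kernels (i) separate $\mathrm P$ from every other probability measure and (ii) control the weak convergence of tight sequences. We give a short, self-contained proof of this theorem. Its main step is one convolution, which moves any compactly supported vector field into the reproducing kernel Hilbert space and changes its Stein function by a uniformly small amount. The proof allows score growth $\exp(\tau\|x\|^\alpha)$ for every $\alpha<1$. We also recover the same authors' theorems on score separation and metrization, and we show that the continuity hypotheses in our statements cannot be deleted.

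## 1 Introduction

The Langevin kernel Stein discrepancy is a standard tool for testing goodness of fit (Chwialkowski et al., 2016; Liu et al., 2016), assessing samplers (Gorham and Mackey, 2017), and building discrete approximations (Liu and Wang, 2016; Chen et al., 2018). These uses need the KSD to vanish only at the target $\mathrm P$, which is called *$\mathrm P$-separation*. Many also need $\mathrm{KSD}(\mathrm Q_n)\to0$ to force weak convergence to $\mathrm P$, which is called *$\mathrm P$-convergence control*.

Barp et al. (2024) single out two main results on these questions. Their Theorem 3 separates $\mathrm P$ from the measures that integrate its score. Their deeper Theorem 9, which we call the *main theorem*, separates $\mathrm P$ from all probability measures and controls tight convergence. The recent account of Liu et al. (2026, Thm. 4.7) takes its general separation result from that theorem, and we know of no second proof. The original one passes through weighted strict topologies, kernel embeddings of Schwartz distributions, and a specially constructed sub-RKHS. We avoid all three. Our results are the following.

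- **General $\mathrm P$-separation by mollification:** Theorem 2 is the main theorem, with the growth exponent $1/2$ replaced by any $\alpha<1$. Its complete proof is in Appendices A–D and uses no result of Barp et al.
- **Score $\mathrm P$-separation:** Theorem 1 is their Theorem 3. It follows at once from our first lemma.
- **Metrizing $\mathrm P$-convergence:** Theorem 3 gives their Theorem 12 a short proof and allows every dissipativity rate $u>0$ in place of $u>1/2$.
- **The role of continuity:** Barp et al. announce the main theorem for continuous scores and use continuity in its proof, but omit it from the formal statement. We prove separation without it, and Proposition 1 shows that convergence control can fail without it. Proposition 1 also identifies a continuity hypothesis needed for metrization.

**Notation.** We write $\mathcal P$ for the Borel probability measures on $\mathbb R^d$ and $\mu h$ for $\int h\,d\mu$. The Euclidean and $\ell^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, the gradient is $\partial f$, and $\|f\|_\infty=\sup_x\|f(x)\|$. The spaces $\mathscr C^\ell$ and $\mathscr C^\ell(\mathbb R^d)$ consist of the $\ell$ times continuously differentiable functions and vector fields on $\mathbb R^d$, with $\ell=0$ omitted. Subscripts $b$, $0$, and $c$ mean that all derivatives of order at most $\ell$ are bounded, vanish at infinity, or have compact support. Finally, $\hat f(\omega)=\int e^{-i\langle\omega,x\rangle}f(x)\,dx$, and $C$ is a finite constant that may change between occurrences.

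## 2 Kernel Stein Discrepancies

Throughout, $\mathrm P\in\mathcal P$ has a Borel density $p>0$ whose partial derivatives exist everywhere. Its *score* is $s_p=\partial\log p$, and its *Langevin Stein operator* is
$$\mathcal S_pv=\tfrac1p\nabla\cdot(pv)=\langle s_p,v\rangle+\nabla\cdot v .$$
Let $K$ be a matrix-valued kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_K\subseteq\mathscr C^1(\mathbb R^d)$. A scalar base kernel $k$ stands for $K=k\,\mathrm{Id}$, whose RKHS is $\mathcal H_k^d$. We use the definitions of Barp et al. (2024).

**Definition 1 (KSD).** Write $\mathrm P\in\mathcal P_{K,0}$ if $\mathcal S_pv$ is $\mathrm P$-integrable with mean zero for every $v\in\mathcal H_K$. In that case, for $\mathrm Q\in\mathcal P$, set
$$\mathrm{KSD}(\mathrm Q)=\sup\{|\mathrm Q\,\mathcal S_pv| : \|v\|_K\le1,\ (\mathcal S_pv)_+\in L^1(\mathrm Q)\}.$$

By scaling and symmetry, every $v\in\mathcal H_K$ for which $\mathcal S_pv$ is $\mathrm Q$-integrable or bounded below satisfies
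$$|\mathrm Q\,\mathcal S_pv|\le\|v\|_K\,\mathrm{KSD}(\mathrm Q).\tag{1}$$

We need one textbook fact, the *feature map description* of an RKHS (Steinwart and Christmann, 2008, Thm. 4.21). If $k(x,y)=\langle\xi_x,\xi_y\rangle_E$ in a real Hilbert space $E$, then $\mathcal H_k$ consists of the functions $x\mapsto\langle g,\xi_x\rangle_E$ with $g\in E$. The norm of such a function is the least $\|g\|_E$ among its representatives. In particular, the *tilted kernel* $k_a(x,y)=a(x)k(x,y)a(y)$ has RKHS $a\mathcal H_k$.

**Remark 1 (Stein kernels).** The functional $v\mapsto\mathcal S_pv(x)$ on $\mathcal H_K$ is a pointwise limit of bounded linear functionals built from difference quotients. By the Banach–Steinhaus theorem it equals $\langle v,\xi_x\rangle_K$ for some $\xi_x\in\mathcal H_K$. Hence the *Stein kernel* $k_p(x,y)=\langle\xi_x,\xi_y\rangle_K$ has RKHS $\mathcal H_{k_p}=\mathcal S_p(\mathcal H_K)$, and the KSD is the maximum mean discrepancy of $k_p$.

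**Definition 2 (Separation and convergence control).** The Stein kernel $k_p$

- is *bounded $\mathrm P$-separating* if $\mathrm P$ is the only $\mathrm Q\in\mathcal P$ with $\mathrm Qh=\mathrm Ph$ for all bounded $h\in\mathcal H_{k_p}$;
- *controls (tight) $\mathrm P$-convergence* if every (tight) sequence with $\mathrm{KSD}(\mathrm Q_n)\to0$ converges weakly to $\mathrm P$;
- *enforces tightness* if every sequence with $\mathrm{KSD}(\mathrm Q_n)\to0$ is tight;
- *metrizes $\mathrm P$-convergence* if $\mathrm{KSD}(\mathrm Q_n)\to0$ is equivalent to weak convergence to $\mathrm P$.

By (1), a bounded $\mathrm P$-separating Stein kernel has $\mathrm{KSD}(\mathrm Q)>0$ for every $\mathrm Q\ne\mathrm P$.

## 3 Conditions for Separating Measures

Both separation theorems reduce to the following characterization of $\mathrm P$, which involves no kernel. It is proved in Appendix A, in three lines when the score is continuous.

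**Lemma 1 (Compactly supported fields identify $\mathrm P$).** *Let $\|s_p\|$ be locally integrable under $\mathrm Q\in\mathcal P$. If $\mathrm Q\,\mathcal S_pv=0$ for all $v\in\mathscr C^1_c(\mathbb R^d)$, then $\mathrm Q=\mathrm P$.*

### 3.1 Score P-separation

Let $\mathscr D^1_{L^1}(\mathbb R^d)$ be the dual of $\mathscr C^1_0(\mathbb R^d)$. Its elements are the functionals
$$v\mapsto\sum_j\mu_jv^j+\sum_{i,j}\mu_{ij}\partial_iv^j$$
with finite signed measures $\mu_j,\mu_{ij}$, and they also act on $\mathscr C^1_b(\mathbb R^d)$. A kernel is *$\mathscr D^1_{L^1}(\mathbb R^d)$-characteristic* if no nonzero element vanishes on its RKHS. The scalar version is written $\mathscr D^1_{L^1}$.

**Theorem 1 (Score $\mathrm P$-separation; Barp et al., 2024, Thm. 3).** *Let $K$ be $\mathscr D^1_{L^1}(\mathbb R^d)$-characteristic with $\mathcal H_K\subseteq\mathscr C^1_b(\mathbb R^d)$, and let $\mathrm P\in\mathcal P_{K,0}$. If $\mathrm Q\|s_p\|<\infty$ and $\mathrm{KSD}(\mathrm Q)=0$, then $\mathrm Q=\mathrm P$.*

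Indeed, $v\mapsto\mathrm Q\,\mathcal S_pv$ belongs to $\mathscr D^1_{L^1}(\mathbb R^d)$ and vanishes on $\mathcal H_K$ by (1). It is therefore zero, and Lemma 1 applies. This reduction is due to Barp et al., and Lemma 1 supplies its last step for arbitrary scores.

### 3.2 General P-separation

We now consider translation-invariant kernels with a spectral density $\lambda\in L^1$ satisfying
$$k(x,y)=\int e^{i\langle\omega,x-y\rangle}\lambda(\omega)\,d\omega,\qquad \inf_{\|\omega\|\le R}\lambda(\omega)>0\ \text{ for every }R.\tag{2}$$
Fix $\alpha\in(0,1)$ and $\tau>0$, and define
$$N(x)=\sum_{i=1}^d|x^i|^\alpha,\qquad w(x)=e^{\tau N(x)}.$$
The key step, proved in Appendix B, is that $\mathcal H_k$ approximates compactly supported functions even when the error is multiplied by $w$.

**Lemma 2 (Band-limited approximation).** *Suppose $k$ satisfies (2). For every $f\in\mathscr C^1_c$ there are $f_\epsilon\in\mathcal H_k$ such that*
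$$\|w\,(f_\epsilon-f)\|_\infty+\|w\,\partial(f_\epsilon-f)\|_\infty\to0\quad\text{as }\epsilon\to0 .$$

The next criterion, proved in Appendix C, turns approximation into separation and convergence control.

**Lemma 3 (Separation by uniform approximation).** *Let $\mathrm P\in\mathcal P_{K,0}$ have a locally bounded score. Suppose that $\mathcal S_pv$ is a uniform limit of elements of $\mathcal H_{k_p}$ for each $v\in\mathscr C^1_c(\mathbb R^d)$. Then $k_p$ is bounded $\mathrm P$-separating. If $s_p$ is continuous, then $k_p$ also controls tight $\mathrm P$-convergence.*

Appendix D combines the two lemmas to obtain the main theorem.

**Theorem 2 (General $\mathrm P$-separation and tight convergence control).** *Suppose $k$ satisfies (2) and $\mathcal H_k\subseteq\mathscr C^1$. Let $a\in\mathscr C^1$ be strictly positive, let $\mathrm P\in\mathcal P_{k_a,0}$, and assume that, for some $\alpha\in(0,1)$ and $\tau>0$,*
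$$a+\|\partial a\|+a\|s_p\|\le Cw\quad\text{on }\mathbb R^d.\tag{3}$$
*Then the Stein kernel of $k_a$ is bounded $\mathrm P$-separating. If $s_p$ is continuous, it also controls tight $\mathrm P$-convergence.*

The case $\alpha=1/2$ is Theorem 9(b) of Barp et al. (2024), and the further choice $a=1$ is their Theorem 9(a). Section 4.2 discusses the continuity hypothesis.

**Remark 2 (Comparison with Barp et al., 2024).** The original proof also uses a rapidly decaying band-limited function, but it *multiplies* an auxiliary RKHS by that function. The products contain arbitrarily high frequencies. Placing them in $\mathcal H_k$ takes a monotone radial minorant of $\lambda$, a convolution decay bound, and an RKHS inclusion theorem. The multiplier must be strictly positive with a rapidly decaying gradient, which is arranged through the Paley–Wiener theorem and saddle-point asymptotics. Characteristicness must then be transferred to the dual of a weighted space with a strict topology (their Appendices F, L, M, and P).

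We *convolve* instead. The result has compact spectrum, so its membership in $\mathcal H_k$ is immediate from (2). Derivatives fall on $f$, and zeros of the mollifier do no harm. Shrinking the mollifier improves its tails, so one mollifier serves every $\tau$.

**Remark 3 (Sources of the ingredients).** Gorham and Mackey (2017, Thm. 7) smooth solutions of the Stein equation into $\mathcal H_k$. Huggins and Mackey (2018) extend that method to tilted kernels, and Gorham et al. (2020, Thm. 3) extend it to bounded Stein functions; see also Kanagawa et al. (2022). These arguments need a dissipative target in order to control the Stein solution. For such targets, the approximation criterion of Lemma 3 appears in Chen et al. (2018, proof of Thm. 4). The equation $\partial\mathrm Q=s_p\mathrm Q$ behind Lemma 1 and the subsequence argument in Lemma 3 are both used by Barp et al. Our mollifier is the classical sinc product of Ingham (1934). The contribution here is to apply it to compactly supported fields, which makes both the Stein equation and the sub-RKHS unnecessary.

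> **Application 1: Goodness-of-fit Testing.** Consistency of a KSD test against $\mathrm Q$ rests on $\mathrm{KSD}(\mathrm Q)>0$. Theorem 2 gives this for all $\mathrm Q\neq\mathrm P$, including for targets outside the root-exponential range. One example is $p(x)\propto\exp(-e^{(1+\|x\|^2)^{1/3}})$ with a Gaussian base kernel, where $\alpha=2/3$.

## 4 Conditions for Convergence Control

### 4.1 Sufficient conditions

To pass from tight sequences to arbitrary ones, the KSD must enforce tightness. Following Barp et al. (2024), we say that $\mathcal H_{k_p}$ *$\mathrm P$-dominates indicators* if for every $\epsilon>0$ there are $h\in\mathcal H_{k_p}$ and a compact set $S$ with $h-\mathrm Ph\ge\mathbb I[S^c]-\epsilon$.

The next theorem, proved in Appendix E, corresponds to their Theorem 12. As in their proof, we approximate a damped version of the field $-x$. Our damping factor is strictly positive, so it absorbs every approximation error in a single inequality.

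**Theorem 3 (Metrization with bounded Stein kernels).** *Suppose that, for some $u,r_0,r_1,r_2>0$,*
$$-\langle s_p(x),x\rangle-r_0\|s_p(x)\|_1\ge r_1\|x\|^{2u}-r_2\quad\text{for all }x.\tag{4}$$
*Let $k$ be $\mathscr D^1_{L^1}$-characteristic with $\mathcal H_k\subseteq\mathscr C^1_0$. For $c>0$ and $\gamma\le u$, set*
$$a(x)=(c^2+\|x\|^2)^{-\gamma},\qquad K(x,y)=a(x)a(y)\,\mathrm{diag}\big(x^iy^i+k(x,y)\big)_{i=1}^d .$$

*(a) If $\mathrm P\in\mathcal P_{K,0}$, then $\mathcal H_{k_p}$ $\mathrm P$-dominates indicators, and $k_p$ enforces tightness.*

*(b) If, in addition, $\gamma\ge0$ and $a\|s_p\|$ is bounded, then $k_p$ is bounded $\mathrm P$-separating. It controls $\mathrm P$-convergence when $s_p$ is continuous.*

*(c) If $s_p$ is continuous and $a(x)\|s_p(x)\|\,\|x\|\le1$ for all $x$, then $\mathcal H_{k_p}\subseteq\mathscr C_b$, $\mathrm P\in\mathcal P_{K,0}$, and $k_p$ controls $\mathrm P$-convergence. It metrizes $\mathrm P$-convergence when it is jointly continuous.*

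Joint continuity in (c) holds, for instance, when $k$ is twice continuously differentiable.

### 4.2 The need for continuity

Continuity of the score appears in the introduction of Barp et al. (2024), and continuity of the kernel appears in their Corollary 2 and in the proof of their Theorem 6. The former is absent from the statements of their Theorems 9 and 12(b), and the latter from that of Theorem 12(c). The examples in Appendix F show that neither can be left out.

**Proposition 1 (Failures without continuity).** *Let $d=1$.*

*(a) There is a target whose score is discontinuous and of linear growth, and which meets all other hypotheses of Theorems 2 and 3(b) with $k$ Gaussian, for which neither Stein kernel controls tight $\mathrm P$-convergence.*

*(b) For $\mathrm P=\mathcal N(0,1)$ there is a kernel that meets all hypotheses of Theorem 3(c) except joint continuity and does not metrize $\mathrm P$-convergence.*

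Both examples have $u=1$ and also satisfy the hypotheses as printed by Barp et al.

## 5 Discussion

The main theorem rests on two facts. Compactly supported fields identify $\mathrm P$, and band-limited fields approximate them well enough to withstand the growth of the score. This method cannot reach $\alpha=1$. An exponentially decaying mollifier has an analytic Fourier transform, which cannot have compact support.

We have treated only KSDs on $\mathbb R^d$ and have not revisited the results of Barp et al. (2024) on general maximum mean discrepancies. Since Lemma 2 makes no reference to a Stein operator, it may also be useful for other first-order operators whose coefficients are $O(w)$.

## Appendix A. Proof of Lemma 1: Compactly supported fields identify P

We use the fact that a distribution on $\mathbb R^d$ with zero gradient is constant. It suffices to show that $\mathrm Q$ is a multiple of $\mathrm P$, since both have mass one.

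**Continuous scores.** Here $p\in\mathscr C^1$. For $\phi\in\mathscr C^\infty_c$ and a coordinate vector $e_j$, the choice $v=\phi e_j/p$ gives $\int\partial_j\phi\;p^{-1}d\mathrm Q=0$. Thus $p^{-1}\mathrm Q$ has zero gradient and is a multiple of Lebesgue measure.

The rest of this appendix is needed only for discontinuous scores.

**Existence of a density.** The hypothesis says that $\partial\mathrm Q=s_p\mathrm Q$ as distributions. For $\chi\in\mathscr C^\infty_c$, the gradient of $\mu=\chi\mathrm Q$ is therefore the finite vector measure $\nu=(\chi s_p+\partial\chi)\mathrm Q$. For $\phi\in\mathscr C_c^\infty$ and $y\in\mathbb R^d$,
$$\Big|\int\big(\phi(x+y)-\phi(x)\big)\,\mu(dx)\Big|=\Big|\int_0^1\!\!\int\phi(x+ty)\,\langle y,\nu(dx)\rangle\,dt\Big|\le\|y\|\,\|\nu\|_{\rm TV}\,\|\phi\|_\infty .$$
So the translates of $\mu$ converge to $\mu$ in total variation as $y\to0$, and hence so do its mollifications. It follows that $\mu$ is absolutely continuous. As $\chi$ is arbitrary, $\mathrm Q$ has a density $q\in W^{1,1}_{\rm loc}$ with $\partial q=s_pq$.

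**Locally bounded scores.** By the mean value theorem in each coordinate, $\log p$ is locally Lipschitz, and so is $1/p$. The Sobolev product rule gives $\partial(q/p)=(\partial q-s_pq)/p=0$. This is all that Theorems 2 and 3 require.

**Arbitrary scores.** Fix $j$. On almost every line parallel to $e_j$, the Sobolev function $q$ has a locally absolutely continuous version with $q'=s_p^jq$ almost everywhere (Evans and Gariepy, 1992, §4.9.2). Let $I$ be a component of $\{q>0\}$ on such a line. On $I$, the derivative of $\log p$ equals $q'/q$ almost everywhere and so is locally integrable.

An everywhere differentiable function on a compact interval is absolutely continuous if its derivative is integrable (Rudin, 1987, Thm. 7.21). Hence $q/p$ is a positive constant on $I$. Since $q/p$ is continuous on the line, $I$ has no finite endpoint. Thus $q/p$ is constant on the line, as it also is when $q$ vanishes there identically. By Fubini's theorem the bounded function $\arctan(q/p)$ has zero distributional gradient, so $q/p$ is almost everywhere constant. ∎

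## Appendix B. Proof of Lemma 2: Band-limited approximation

**The mollifier.** With $\operatorname{sinc}t=(\sin t)/t$, let
$$\varphi(t)=\prod_{n\ge1}\operatorname{sinc}^2\!\big(t/n^{1/\alpha}\big).$$
This is the characteristic function of $\sum_n n^{-1/\alpha}(U_n+U_n')$, where the $U_n,U_n'$ are independent and uniform on $[-1,1]$. That random variable is bounded because $\alpha<1$.

Every factor lies in $[0,1]$, and each factor with $n\le|t|^\alpha/2$ is at most $(n^{1/\alpha}/|t|)^2\le2^{-2/\alpha}<1/e$. Hence
$$0\le\varphi(t)\le e^{1-|t|^\alpha/2}.$$
Since $\varphi$ is continuous and $\varphi(0)=1$, we may normalize $\prod_i\varphi(x^i)$ to a probability density $\rho$ on $\mathbb R^d$. Then $\rho\le Ce^{-N/2}$, and $\hat\rho$ has compact support by Fourier inversion. Define
$$f_\epsilon(x)=\int f(x-\epsilon z)\,\rho(z)\,dz .$$

**Membership in $\mathcal H_k$.** Let $E$ be the complex space $L^2(\lambda(\omega)d\omega)$, equipped with the real part of its inner product. By (2), $\xi_x=e^{-i\langle\cdot,x\rangle}$ is a feature map for $k$.

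The transform $\hat f_\epsilon(\omega)=\hat f(\omega)\hat\rho(\epsilon\omega)$ is bounded and compactly supported. By (2), $g=(2\pi)^{-d}\hat f_\epsilon/\lambda$ is bounded and so lies in $E$. Fourier inversion reads $f_\epsilon(x)=\langle g,\xi_x\rangle_E$, and therefore $f_\epsilon\in\mathcal H_k$.

**Convergence.** Since $\partial f_\epsilon=(\partial f)_\epsilon$, it suffices to prove $\|w(F_\epsilon-F)\|_\infty\to0$ for $F\in\mathscr C_c$. We have
$$\|w(F_\epsilon-F)\|_\infty\le\int\Delta(\epsilon z)\,\rho(z)\,dz,\qquad\Delta(y)=\sup_xw(x)\,|F(x-y)-F(x)| .$$
Uniform continuity and compact support give $\Delta(y)\to0$ as $y\to0$. Subadditivity of $N$ gives $w(x)\le w(x-y)w(y)$, so $\Delta(y)\le2\|wF\|_\infty w(y)$.

Finally, $w(\epsilon z)=e^{\tau\epsilon^\alpha N(z)}$. Once $\tau\epsilon^\alpha\le1/4$, the integrand is at most $Ce^{-N(z)/4}$, and dominated convergence finishes the proof. ∎

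## Appendix C. Proof of Lemma 3: Separation by uniform approximation

Fix $v\in\mathscr C^1_c(\mathbb R^d)$ and choose $h_m\in\mathcal H_{k_p}$ with $\|h_m-\mathcal S_pv\|_\infty\le1/m$. The function $\mathcal S_pv$ is bounded, so each $h_m$ is bounded.

If $\mathrm Q$ agrees with $\mathrm P$ on the bounded elements of $\mathcal H_{k_p}$, then $\mathrm Qh_m=0$ for all $m$, and so $\mathrm Q\,\mathcal S_pv=0$. Lemma 1 gives $\mathrm Q=\mathrm P$.

If $\mathrm{KSD}(\mathrm Q_n)\to0$, then $\mathrm Q_nh_m\to0$ for each $m$ by (1), and so $\mathrm Q_n\mathcal S_pv\to0$. When $s_p$ is continuous, $\mathcal S_pv\in\mathscr C_b$. Every weak subsequential limit $\mathrm Q$ then satisfies $\mathrm Q\,\mathcal S_pv=0$ and equals $\mathrm P$ by Lemma 1. If $(\mathrm Q_n)$ is tight, Prokhorov's theorem yields $\mathrm Q_n\to\mathrm P$. ∎

## Appendix D. Proof of Theorem 2: General P-separation and tight convergence control

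By (3), the score is locally bounded, and every $f\in\mathscr C^1(\mathbb R^d)$ satisfies
$$|\mathcal S_p(af)|=|\langle\partial a+as_p,f\rangle+a\,\nabla\cdot f|\le Cw\,\big(\|f\|+|\nabla\cdot f|\big).\tag{5}$$
Given $v\in\mathscr C^1_c(\mathbb R^d)$, apply Lemma 2 to each coordinate of $f=v/a$. Then $af_\epsilon\in\mathcal H_{k_a}^d$, and (5) applied to $f_\epsilon-f$ shows that $\mathcal S_p(af_\epsilon)\to\mathcal S_pv$ uniformly. Lemma 3 gives both conclusions. ∎

## Appendix E. Proof of Theorem 3: Metrization with bounded Stein kernels

By the feature map description, $\mathcal H_K$ consists of the fields $ag$ with $g^i(x)=\beta_ix^i+f^i(x)$, where $\beta\in\mathbb R^d$ and $f\in\mathcal H_k^d$. By characteristicness and the Hahn–Banach theorem, $\mathcal H_k$ is dense in $\mathscr C^1_0$.

**(a)** For $m\ge1$, let
$$\theta(x)=\frac{1+\|x\|^2}{m^2+\|x\|^2}.$$
Then $\theta\ge m^{-2}$, $\langle x,\partial\theta\rangle\le2\theta$, and the field $(1-\theta)x$ lies in $\mathscr C^1_0(\mathbb R^d)$. Choose $f\in\mathcal H_k^d$ so that the error $\eta=f-(1-\theta)x$ satisfies $\|\eta\|\le r_0\theta$ and $|\nabla\cdot\eta|\le\theta$ everywhere.

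The field $a(f-x)=a(\eta-\theta x)$ lies in $\mathcal H_K$. Its Stein function $h_m$ satisfies
$$\begin{aligned}h_m/a&=\langle s_p,\eta-\theta x\rangle+\langle\partial\log a,\eta-\theta x\rangle+\nabla\cdot\eta-d\,\theta-\langle x,\partial\theta\rangle\\&\ge\theta\,\big(r_1\|x\|^{2u}-C_0\big),\end{aligned}$$
with $C_0$ independent of $m$. Here we used (4) for the first term and the boundedness of $(1+\|x\|)\|\partial\log a\|$ for the second.

Since $u>0$ and $\gamma\le u$, the continuous function $a(x)(r_1\|x\|^{2u}-C_0)$ is at least some $b>0$ outside a ball of some radius $R$. On that ball $\theta\le(1+R^2)/m^2$, while $\theta\ge1/2$ for $\|x\|\ge m$. Therefore, for $m\ge R$,
$$2h_m/b\ge\mathbb I[\|x\|>m]-C/m^2,$$
with $C$ independent of $m$. As $\mathrm Ph_m=0$, the space $\mathcal H_{k_p}$ $\mathrm P$-dominates indicators. If $\mathrm{KSD}(\mathrm Q_n)\to0$, then (1) gives $\limsup_n\mathrm Q_n(\|x\|>m)\le C/m^2$, so $(\mathrm Q_n)$ is tight.

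**(b)** Now $a$, $\partial a$, and $as_p$ are bounded, so (5) holds with $w=1$. Since $a\mathcal H_k^d\subseteq\mathcal H_K$, the argument of Appendix D applies, with the density of $\mathcal H_k$ in $\mathscr C_0^1$ replacing Lemma 2. Part (a) supplies tightness.

**(c)** By (4), $a(x)(r_1\|x\|^{2u}-r_2)\le1$, which forces $\gamma\ge u>0$. Hence $a$ and $(1+\|x\|)(\|\partial a\|+a\|s_p\|)$ are bounded. Each $v=ag\in\mathcal H_K$ has $\|g(x)\|\le C(1+\|x\|)$ and bounded $\nabla\cdot g$. It follows that $\mathcal S_pv=\langle\partial a+as_p,g\rangle+a\nabla\cdot g$ lies in $\mathscr C_b$.

Take $\chi\in\mathscr C_c^\infty$ equal to one near the origin, and let $\chi_R=\chi(\cdot/R)$. The divergence theorem gives
$$0=\mathrm P\,\mathcal S_p(\chi_Rv)=\mathrm P(\chi_R\,\mathcal S_pv)+\mathrm P\langle\partial\chi_R,v\rangle .$$
Both integrands are bounded uniformly in $R\ge1$, and they converge pointwise to $\mathcal S_pv$ and $0$. Thus $\mathrm P\in\mathcal P_{K,0}$, and (b) gives convergence control.

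By the Banach–Steinhaus theorem, the feature map $\xi$ of Remark 1 is bounded. If $k_p$ is jointly continuous, then $\xi$ is continuous and
$$\mathrm{KSD}^2(\mathrm Q)=\Big\|\int\xi_x\,\mathrm Q(dx)\Big\|_K^2=(\mathrm Q\otimes\mathrm Q)k_p .$$
Weak convergence $\mathrm Q_n\to\mathrm P$ implies $\mathrm Q_n\otimes\mathrm Q_n\to\mathrm P\otimes\mathrm P$, so $\mathrm{KSD}(\mathrm Q_n)\to\mathrm{KSD}(\mathrm P)=0$. ∎

## Appendix F. Proof of Proposition 1: Failures without continuity

**(a)** Pompeiu (1907) constructed a strictly increasing differentiable function on an interval whose derivative is bounded and vanishes on a dense set. Restrict it to the interval between two zeros of its derivative, and extend it by constants. The result is a bounded, nonconstant, differentiable $G:\mathbb R\to\mathbb R$ with $G'$ bounded and $Z=\{G'=0\}$ dense. Let $p(x)\propto e^{-x^2/2+G(x)}$, so that $s_p(x)=-x+G'(x)$.

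Take as base kernel either the Gaussian kernel $k$ or the kernel $K$ of Theorem 3 built from $k$ with $u=\gamma=1$ and $c$ large. The respective growth and dissipativity hypotheses hold. In both cases $|v|$, $|v'|$, and $|v''|$ are bounded by one constant $M$ over the RKHS unit ball. Each $pv$ is locally Lipschitz, vanishes at infinity, and has an integrable derivative, so $\mathrm P\,\mathcal S_pv=0$.

Let $X\sim\mathcal N(0,1)$. Choose a point of $Z$ in each interval $[j/n,(j+1)/n)$, let $X_n$ be the point in the interval containing $X$, and let $\mathrm Q_n$ be its law. Then $\mathcal S_pv(X_n)=v'(X_n)-X_nv(X_n)$, whereas $\mathbb E[v'(X)-Xv(X)]=0$. Since $|X_n-X|\le1/n$,
$$\mathrm{KSD}(\mathrm Q_n)\le M(2+\mathbb E|X|)/n\to0 .$$
Yet $(\mathrm Q_n)$ is tight and converges to $\mathcal N(0,1)\ne\mathrm P$.

**(b)** Take $u=\gamma=c=1$, so that $a(x)=1/(1+x^2)$. Let $F\subseteq(0,1)$ be compact and nowhere dense with $\mathrm P(F)>0$. Inductively choose finite sets $A_n\subseteq(0,1)\setminus F$ such that every point of $F$ is within $1/n$ of $A_n$, together with pairwise disjoint compact neighborhoods $V_n\subseteq(0,1)\setminus F$ of $A_n$. Choose $f_n\in\mathscr C^1_c$ supported in $V_n$ with $|f_n|,|f_n'|\le1$, and with $f_n=0$ and $f_n'=1$ on $A_n$. Set
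$$k(x,y)=e^{-(x-y)^2/2}+\sum_nf_n(x)f_n(y).$$
For $(\beta_n)\in\ell^2$, the series $\sum_n\beta_nf_n$ converges in $\mathscr C^1_0$ because the supports are disjoint. Hence $\mathcal H_k\subseteq\mathscr C^1_0$. This space contains the Gaussian RKHS, which is dense in $\mathscr C^1_0$ by Lemma 2, so $k$ is $\mathscr D^1_{L^1}$-characteristic.

Obtain $\mathrm Q_n$ from $\mathrm P$ by moving each point of $F$ to a nearest point of $A_n$. Then $\mathrm Q_n\to\mathrm P$ weakly. The function $\mathcal S_p(af_n)$ has $\mathrm P$-mean zero, vanishes on $F$, and equals $a\ge1/2$ on $A_n$. Since $\|af_n\|_K\le1$, we obtain $\mathrm{KSD}(\mathrm Q_n)\ge\mathrm P(F)/2$ for all $n$. ∎
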